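# Memory Requirements for Sequential Revision of Tree-Like Domain Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

The PTR algorithm of Koppel, Feldman and Segre locates flaws in a domain theory by keeping one weight per edge and updating the weights one exemplar at a time. On tree-like theories with independent deletions, its update is exact for a single exemplar. We show that this exactness cannot be extended to many exemplars, even approximately, without far more memory.

Consider any method which makes $q$ cycles, all in the same order, through $T\ge2$ random exemplars. For $Cq^2\log^2T\le k\le n/9$, where $C$ is a constant, we construct a tree-like theory with at most $n$ edges and at most $k$ flaws, together with a distribution on examples. On this theory the method needs $\Omega(nk/(q^4\log^3T\log^3k))$ bits to classify new examples, or to name even one flaw, appreciably better than chance. The bound is unconditional. Since $O(nk\log n)$ bits suffice for classification, it is tight up to polylogarithmic factors when $q$ and $\log T$ are polylogarithmic. Methods which reorder the exemplars between cycles are covered only in their first cycle.

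## 1. Introduction

A system which corrects a knowledge base from a long series of cases must decide what to remember about them. An economical choice is to remember, for each element of the knowledge base, how suspect it has become. This is how PTR (Koppel, Feldman & Segre, 1994) locates flaws. Each element carries a probability of being sound, and each exemplar changes these probabilities in a linear-time sweep. Under suitable conditions the new values are exactly the conditional probabilities given that exemplar.

Something is lost when the sweep is repeated. Take the theory

*alarm ← smoke ∧ test-mode*
*alarm ← heat ∧ test-mode*

in which each occurrence of *test-mode* is spurious, independently, with probability 1/2. We are told that

(1) in the case {*smoke*, *heat*} the alarm should sound, and

(2) in the case {*smoke*} it should not.

The first exemplar lowers both weights to 1/3. The second raises the first weight to 1 and leaves the other at 1/3. Together, however, the exemplars prove that the second occurrence is spurious. The weights have forgotten that one of the two must go.

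Here a little more memory, or a second look at the first exemplar, would repair the loss. Koppel et al. assume that in general sequential processing approximates the joint effect of the exemplars (their Footnote 8), and they suggest a strictly incremental variant of PTR (their Footnote 9). One might hope to justify this with a better update rule, a few more numbers per element, or a few more cycles. We construct theories on which none of these is enough, as long as the cycles keep their order.

### 1.1. Two Kinds of Lower Bound

One kind of lower bound for theory revision concerns running time. Finding a most accurate revision is NP-hard (Greiner, 1999), and so is deciding whether specified elements can be repaired to fit the exemplars (Argamon-Engelson & Koppel, 1998). Such results do not say what must be remembered. Nor is there a shortage of information: $k$ deletions from a read-once formula of size $n$ can be found with $O(k\log n)$ membership and equivalence queries (Goldsmith, Sloan, Szörényi & Turán, 2004). Mooney (1992) compared incremental and batch revision experimentally.

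The other kind concerns memory. Raz (2016) proved that learning a parity of $s$ variables in one pass takes $\Omega(s^2)$ bits or exponentially many examples. For parities of $s$ out of $N\ge 2s$ variables, it takes $\Omega(sN)$ bits or $2^{\Omega(s)}$ examples (Kol, Raz & Tal, 2017; Garg, Raz & Tal, 2018). Bounds of this type have been extended to two passes (Garg, Raz & Tal, 2019), and to any constant number of passes and, with some loss, $o(\log\log N)$ passes (Lyu, Tal, Wu & Yang, 2023). Brown, Bun and Smith (2022) treat simpler classes, with bounds which decay as the number of examples grows.

These results are the closest to ours, but they leave our question open. A tree which computes the parity of $s$ variables already has $s^2$ leaves (Khrapchenko, 1971). Likewise, the natural tree from which deletions select $s$ out of $N$ variables has about $sN$ edges. In both cases the memory bound is only linear in the theory, which is what PTR uses anyway.

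### 1.2. Revision with Bounded Memory

Our theories are exclusive-ors of a few large, nearly balanced DNF formulas. For methods which cycle through the exemplars in a fixed order, we obtain the following:

(1) With polylogarithmically many cycles and quasi-polynomially many exemplars, a theory with $k$ flaws can require $k/\mathrm{polylog}(n)$ bits *per edge*. Simply storing exemplars is nearly optimal.

(2) For each fixed $0<\epsilon<1$, a memory of $n^{2-\epsilon}$ bits can fail even with $n^{\epsilon/8}$ cycles and $2^{n^{\epsilon/8}}$ exemplars.

(3) In both cases the method can hardly name one flaw better than by guessing, although the true conditional probabilities expose every flaw after polynomially many exemplars.

(4) With a constant number of cycles and polynomially many exemplars, three levels of clauses are enough to defeat $n^{2-\epsilon}$ bits.

We know of no earlier bound for learning from random examples which is superlinear in the size of a single tree containing all the candidate targets, even for one pass.

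Section 2 defines the model and Section 3 constructs the theories. Section 4 states the lower bound and its consequences, and Section 5 lists what remains open. The main proofs are in Appendices A–C, and Appendix D collects the notation. Sections 2–4 can be read without the appendices.

## 2. Stating the Problem

Logarithms are to base 2.

### 2.1. Theories and Weights

We follow the terminology of Koppel et al. A *domain theory* $\Gamma$ is an acyclic set of propositional clauses, with negation allowed in clause bodies. Propositions which head no clause are *observable*, and an *example* assigns them truth values. Our theories have a single root. An *exemplar* is an example labeled with the value of the root in an unknown *target* theory.

The *dt-graph* of $\Gamma$ has an edge from each proposition to each of its clauses, from each clause to each literal in its body, and from each negative literal to its proposition. One further edge enters the root. The graph is *tree-like* if no edge has two parent edges. Thus internal propositions are used once, while observables may recur.

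Our targets are obtained by deleting edges, which we call *flaws*. Each edge $e$ has a weight $p(e)$, and the prior retains each edge independently with probability $p(e)$. The *radicality* of a target is minus the logarithm of its prior probability. These are the conditions under which Koppel et al. prove their update exact (their Appendix B, with the smoothing constant set to zero).

### 2.2. Sequential Revisers

> **Definition**: A *sequential reviser* with $S\ge1$ bits and $q\ge1$ cycles has at most $2^S$ states. It reads a list of $T$ exemplars $q$ times, always in the same order. At each step the next state is an arbitrary function of the current state, the current exemplar and the step number. The output is an arbitrary function of the final state.

These functions may depend on the weighted graph, on the distribution of examples, and on random coins independent of the data. No limit is placed on computation. Our exemplars are independent and identically distributed, so their order may be regarded as chosen at random once.

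Up to its first revision, PTR with $b$-bit weights is such a reviser with $S=O(nb)$ during its first cycle. It remains one in later cycles if the exemplars are not reshuffled.

### 2.3. Objectives of a Reviser

We set the reviser two modest tasks. In *classification*, it outputs a classifier of any form. Its advantage is the probability of labeling a fresh example correctly, minus 1/2.

In *location*, it outputs one edge. Its advantage is the probability that this edge is a flaw, minus the probability that a uniformly chosen edge of weight below 1 is a flaw.

The probabilities include a random choice of the target from a family defined below. A bound on the advantage therefore holds for at least one fixed target.

## 3. Hiding Flawed Elements

The construction has integer parameters $r\ge1$, $w\ge2$ and $D\ge1$. Put $\nu=2^{-w}$, and let $m$ be the least integer with $(1-\nu)^m\le1/2$. Then

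$$2^{w-1}\le m\le 2^w,\qquad \frac{1-\nu}{2}<(1-\nu)^m\le\frac12. \tag{1}$$

There are $rmw$ *blocks*, indexed by $(\rho,i,h)\in[r]\times[m]\times[w]$. Each has $D$ Boolean variables of its own, and hence $2D$ literals. Every such literal is represented by an observable. A random example is obtained from a uniform assignment $x$ to all the variables. One more observable, *never*, is false in every example.

### 3.1. A Single Component

Component $\rho$ is the theory

$$g_\rho\leftarrow s_{\rho i1}\wedge\dots\wedge s_{\rho iw}\qquad\text{for each } i\in[m],$$

$$s_{\rho ih}\leftarrow \ell\wedge\textit{never}\qquad\text{for each literal $\ell$ of block }(\rho,i,h).$$

The edges leading to *never* are called *suspect* and have weight $1-1/(2D)$. All other edges have weight 1.

A *key* $\theta$ chooses one literal $\theta_{\rho ih}$ in every block. The corresponding target deletes *never* from the clauses of the chosen literals. Let $z_{\rho ih}\in\{0,1\}$ be the value of $\theta_{\rho ih}$ at $x$. In the target, $g_\rho$ is the disjunction of the $m$ *terms*

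$$G_{\rho i}=\prod_{h=1}^w z_{\rho ih}.$$

This is the tribes function of Ben-Or and Linial (1985), applied to unknown literals. By (1) it is nearly balanced.

### 3.2. Combining Components

Let $r$ be a power of two. The theory $\Gamma(r,w,D)$ computes $g_1\oplus\dots\oplus g_r$ by halving. The exclusive-or $X$ of a range of components has the two clauses

$$X\leftarrow A\wedge\neg B,\qquad X\leftarrow\neg A'\wedge B'.$$

Here $A,A'$ head separate copies of the theory for the first half of the range, and $B,B'$ head separate copies for the second half. The copies share only observables, so the graph is tree-like. A target uses the same key in all copies.

There are $r^2$ copies of components, each with $m+mw+6mwD\le8mwD$ edges. There are $(r^2-1)/3$ exclusive-or nodes, each contributing 8 edges. Hence the graph has at most $9r^2mwD$ edges.

Every target has $r^2mw$ flaws, which form a fraction $1/(2D)$ of the suspect edges. All targets have the same radicality,

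$$R\le r^2mw\log(2\mathrm eD).$$

We write labels as signs, so that the label of $x$ is

$$M(x,\theta)=\prod_{\rho=1}^r f_\rho,\qquad f_\rho=2\prod_{i=1}^m(1-G_{\rho i})-1.$$

From now on the key is uniformly random.

## 4. The Lower Bound

> **Theorem 1**: Let $r\ge2$ be a power of two, and let $k\ge2^{20}r^2$ and $n\ge9k$ be integers. There are $w$ and $D$ such that $\Gamma(r,w,D)$ has at most $n$ edges, its targets have at most $k$ flaws, and the following hold.
>
> (i) Every sequential reviser with $S$ bits and $q$ cycles over $T$ random exemplars, where
> $$qS\le 2^{-30}\,\frac{nk}{(r\log k)^3},$$
> has advantage at most $4r(T+1)^{q+1}2^{-r}$ in both classification and location.
>
> (ii) If $T\ge2r^2k^2\log n$, then with probability at least $.99$ the conditional probability that an edge is retained, given all $T$ exemplars, is at most $.01$ for every flaw and at least $.99$ for every other edge.

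### 4.1. Why the Flaws Stay Hidden

The proof of (i) has two stages.

First take only $d$ examples, where $d$ is a small fraction of $m$. Suppose they are compressed, without knowledge of the key, into somewhat fewer bits than they occupy. We show that the product of their labels is then almost unpredictable, even when the key is revealed. The reason is that different examples usually depend on different terms, and hence on independent parts of the key. The bias is at most $2^{-rd}$ (Appendix A).

Next we compare the run of the reviser with a run on coin-flip labels. The difference splits into contributions from sets of at most $d$ exemplars, and the first stage bounds each of them. In a later cycle the compression may depend on what earlier cycles learned about the key. By induction they learned little, and each additional cycle costs a factor of about $T^d$ (Appendix B).

### 4.2. Consequences

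*Memory per edge.* Given $q$ and $T\ge2$, let $r$ be the least power of two which is at least $\max\{64,\,2(q+1)\log(T+1)\}$. The advantage in (i) is then at most $4r2^{-r/2}<10^{-6}$. So for $2^{20}r^2\le k\le n/9$, any larger advantage requires

$$S=\Omega\!\left(\frac{nk}{q^4\log^3T\,\log^3k}\right).$$

*Many cycles.* Fix $0<\epsilon<1$, let $k=\lfloor n/9\rfloor$, and take $r$ between $4n^{\epsilon/4}$ and $8n^{\epsilon/4}$. Suppose that $S\le n^{2-\epsilon}$, $q\le n^{\epsilon/8}$ and $T\le2^{n^{\epsilon/8}}$. For large $n$ the hypothesis of (i) holds and $(q+1)\log(T+1)\le r/2$. The advantage is therefore $2^{-\Omega(n^{\epsilon/4})}$.

*Conditional probabilities.* Let $T$ be as in (ii), and let a reviser as in (i) output a weight for each edge. If the event in (ii) occurs and all the weights are within 1/3 of the conditional probabilities, then the edge of least weight is a flaw. Hence the weights are this accurate with probability at most

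$$.01+\frac1{2D}+4r(T+1)^{q+1}2^{-r}.$$

The proof takes $D=\lfloor n/9k\rfloor$, so the middle term is small when flaws are rare.

*Shallow theories.* The theory $\Gamma(r,w,D)$ has $2+\log r$ levels of clauses. A flat exclusive-or gives constant depth, for a smaller range of $T$ and $q$.

> **Theorem 2**: For every $0<\epsilon<1$ there is $c>0$ with the following property. For infinitely many $n$ there are a tree-like theory with $n$ edges and three levels of clauses, a distribution on examples, and a distribution on targets obtained by deletion, for which every sequential reviser with $S\le n^{2-\epsilon}$ and $(T+1)^{q+1}\le n^{c\log n}$ has advantage at most $n^{-\omega(1)}$ in both tasks.

### 4.3. Comparison with Other Methods

*Storing exemplars.* A graph with $n$ edges has at most $(n+1)^k$ subgraphs with at most $k$ deletions. Store $O(k\log n)$ exemplars and output any such subgraph which fits them. By the union bound of Blumer, Ehrenfeucht, Haussler and Warmuth (1987), it is 99% accurate with probability $.99$, under any distribution. This takes one cycle and $O(nk\log n)$ bits. So the classification bound is tight up to polylogarithmic factors when $q$ and $\log T$ are polylogarithmic.

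*Extractors.* The method of Garg et al. (2018) gives a bound of $\Omega(ab)$ bits if every submatrix of $M$ containing a fraction $2^{-a}$ of the examples and $2^{-b}$ of the keys is nearly balanced. Fix the literals of the first term of each component, and keep the examples which satisfy them. This gives a constant submatrix with fractions $2^{-rw}$ and $(2D)^{-rw}$. Neither exponent can usefully exceed the logarithm of the corresponding dimension, so applying that method to $M$ gives only $O(n\log^2n)$ bits.

A recent preprint, *Memory-Sample Tradeoffs in High-Dimensional Statistics* (arXiv:2612.42591), also uses higher moments to obtain memory bounds. It does so through a condition which strengthens the extractor property.

## 5. Conclusions

One weight per edge records exactly what a single exemplar says about each edge of a tree-like theory. For many exemplars read in a fixed order, the memory needed per edge can grow almost linearly with the number of flaws, whatever the update rule.

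Several questions remain.

*Reordered cycles.* PTR draws a new order for each cycle. Our induction cuts the list at the same place in every cycle, and we have not proved the bound for reordered cycles.

*The value of a cycle.* We do not know whether the factor $q^4$ can be reduced.

*Independent observables.* Our observables recur and come in complementary pairs. The construction says nothing about theories whose observables are independent and occur once each.

## Appendix A: Compressing a Few Examples

In this appendix $X=(x_1,\dots,x_d)$ consists of uniform examples, independent of each other and of the key. Using hypercontractivity to bound the usefulness of a short message is familiar from one-way communication complexity (Gavinsky, Kempe, Kerenidis, Raz & de Wolf, 2008).

> **Theorem A1**: Let $1\le d\le m$, let $t\ge2$ be real, and let $\mathcal A$ be a partition of the possible values of $X$. Then
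> $$\sum_{A\in\mathcal A}\mathbb E_\theta\left|\mathbb E_X\,1_A(X)\prod_{j=1}^dM(x_j,\theta)\right|\le|\mathcal A|^{1/t}\left(2\sqrt{tw\nu/D}+8\sqrt{d\nu}\right)^{rd}.$$

The proof uses two lemmas. The first is a standard martingale inequality, applied repeatedly.

> **Lemma A1**: Let $y_1,\dots,y_L$ be independent uniform strings in $\{0,1\}^Q$. For each $\mathbf u\in[Q]^L$, let $\psi_{\mathbf u}$ be a real function of these strings. Suppose that, for every $c$, it depends on $y_c$ only through the first $u_c$ bits, and changes sign when bit $u_c$ of $y_c$ is flipped. Then for $t\ge2$,
> $$\Big\|\sum_{\mathbf u}\psi_{\mathbf u}\Big\|_t^2\le(t-1)^L\sum_{\mathbf u}\|\psi_{\mathbf u}\|_t^2 .$$

**Proof of Lemma A1**: The two-point inequality (Bonami, 1970) states that for real $a,b$ and $t\ge2$,

$$\left(\tfrac12|a+b|^t+\tfrac12|a-b|^t\right)^{2/t}\le a^2+(t-1)b^2.$$

So if $\zeta$ is a uniform sign independent of $(U,V)$, then

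$$\|U+\zeta V\|_t^2\le\|U^2+(t-1)V^2\|_{t/2}\le\|U\|_t^2+(t-1)\|V\|_t^2.$$

Let $\Psi_u$ be the sum of the $\psi_{\mathbf u}$ with $u_1=u$. It is odd in bit $u$ of $y_1$, while $\Psi_1+\dots+\Psi_{u-1}$ does not depend on that bit. Hence $\|\sum_u\Psi_u\|_t^2\le(t-1)\sum_u\|\Psi_u\|_t^2$. Repeat the argument within each $\Psi_u$ for $y_2$, and so on. □

For the second lemma, fix a component and omit its index. Order its variables $(i,h,u)\in[m]\times[w]\times[D]$ lexicographically.

> **Lemma A2**: We can write $f=F_0+\sum_{i=1}^mF_i$, and $F_i=\sum_{h,u}F_{ihu}$ for $i\ge1$, so that:
>
> (i) $|F_0|\le\nu$, and $|F_i|\le2|G_i-\nu|$ for $i\ge1$.
>
> (ii) For each key, $F_{ihu}$ depends only on the variables up to $(i,h,u)$, and changes sign when that variable is flipped.
>
> (iii) $|F_{ihu}|\le b_{ihu}$, where $b_{ihu}$ depends on the key only through the literals of term $i$, and $\mathbb E_\theta\, b_{ihu}=2\nu/D$ for every $x$.

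**Proof of Lemma A2**: Put $F_0=2(1-\nu)^m-1$ and

$$F_i=c_i\,(G_i-\nu),\qquad c_i=-2(1-\nu)^{m-i}\prod_{i'<i}(1-G_{i'}).$$

The $F_i$ are the successive differences of the sequence $2(1-\nu)^{m-i}\prod_{i'\le i}(1-G_{i'})-1$, which runs from $F_0$ to $f$. Part (i) follows from (1) and $|c_i|\le2$.

Now put

$$b_{ihu}=2^{h-w}\Big(\prod_{h'<h}z_{ih'}\Big)\,1[\theta_{ih}\text{ is a literal of variable }u],\qquad F_{ihu}=c_i\,b_{ihu}\left(z_{ih}-\tfrac12\right).$$

The sums $\sum_ub_{ihu}(z_{ih}-\frac12)$ are the successive differences of $2^{h-w}\prod_{h'\le h}z_{ih'}$, which runs from $\nu$ to $G_i$. Thus $F_i=\sum_{h,u}F_{ihu}$. Part (ii) and the bound $|F_{ihu}|\le b_{ihu}$ can be read from the formula.

For any fixed $x$, exactly half the literals of each block are true. Therefore $\mathbb E_\theta\, b_{ihu}=2^{h-w}2^{1-h}/D=2\nu/D$. □

**Proof of Theorem A1**: A *cell* is a pair $c=(j,\rho)$. It owns the variables of component $\rho$ in example $x_j$, so the $rd$ cells own independent strings. We write $f_c$, $F_{c,i}$ and $G_{c,i}$ for the functions of component $\rho$ evaluated at $x_j$.

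Let $A(X)$ be the part containing $X$. For suitable signs $\sigma_A(\theta)$, the quantity to be bounded equals

$$\mathbb E\Big[\sigma_{A(X)}(\theta)\prod_cf_c\Big]=\sum_I\mathbb E\Big[\sigma_{A(X)}(\theta)\prod_cF_{c,I(c)}\Big],$$

where $I$ ranges over the maps from cells to $\{0,\dots,m\}$.

Call a cell *tied* under $I$ if its value is 0 or is shared by another cell of the same component. Call it *free* otherwise. The *pattern* of $I$ is the set $B$ of tied cells together with their values. The maps with a given pattern send the free cells to distinct terms which the pattern does not use.

**Step 1: the contribution of one pattern.** Fix a pattern, and let $L=rd-|B|$. Condition on the strings of the tied cells and on the key literals of all terms used by the pattern.

For $c\in B$, let $a_c=\nu$ if $I(c)=0$, and $a_c=2|G_{c,I(c)}-\nu|$ otherwise. The conditioning determines $a=\prod_{c\in B}a_c$. By Lemma A2(i),

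$$\prod_{c\in B}F_{c,I(c)}=a\,\phi(\theta),$$

where $|\phi|\le1$ and $\phi$ depends only on the rest of the key.

Let $y$ denote the strings of the free cells. For each $A\in\mathcal A$ define

$$\psi_A(y)=\mathbb E_\theta\Big[\sigma_A(\theta)\phi(\theta)\sum_I\prod_{c\notin B}F_{c,I(c)}\Big].$$

The sum is over the maps with this pattern, and the expectation is over the rest of the key. The conditional contribution of the pattern is $a\,\mathbb E_y\psi_{A(X)}(y)$. Its absolute value is at most

$$a\,\mathbb E_y\max_A|\psi_A|\le a\,|\mathcal A|^{1/t}\max_A\|\psi_A\|_t .$$

Expand each $F_{c,I(c)}$ in $\psi_A$ into its pieces $F_{ihu}$. This expresses $\psi_A$ as a sum of at most $(mwD)^L$ functions, each indexed by one variable of every free cell. By Lemma A2(ii) they satisfy the hypothesis of Lemma A1, with absent indices given the zero function.

The free cells use distinct terms, none of which has been conditioned on. So for fixed $y$ the bounds $b_{ihu}$ belonging to different free cells are independent. By Lemma A2(iii), each function in the sum is at most $(2\nu/D)^L$ in absolute value. Since $m\nu\le1$, Lemma A1 gives

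$$\|\psi_A\|_t\le(t\,mwD)^{L/2}(2\nu/D)^L\le\alpha^L,\qquad\alpha=2\sqrt{tw\nu/D}.$$

Now remove the conditioning. Given the key, the $a_c$ are independent and each has mean at most $4\nu$. The pattern therefore contributes at most $|\mathcal A|^{1/t}(4\nu)^{|B|}\alpha^{rd-|B|}$.

**Step 2: counting patterns.** Fix $B$ and scan its cells in order. Mark those at which a nonzero value appears for the first time in its component. Every such value is repeated, so at most $|B|/2$ cells are marked.

There are at most $2^{|B|}$ choices of marked cells. A marked cell has at most $m$ possible values, and an unmarked cell has at most $d$. As $d\le m$, there are at most $(2\sqrt{md})^{|B|}$ patterns on $B$.

Finally, $4\nu\cdot2\sqrt{md}\le8\sqrt{d\nu}$. The total is thus at most

$$|\mathcal A|^{1/t}\sum_B(8\sqrt{d\nu})^{|B|}\alpha^{rd-|B|}=|\mathcal A|^{1/t}(\alpha+8\sqrt{d\nu})^{rd}.\qquad\square$$

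## Appendix B: Proof of the Lower Bound

Let $P_\theta$ be the distribution of exemplars labeled by the key $\theta$. Let $P_0$ be the distribution in which the examples are uniform and the labels are independent uniform signs, and let $\mathbb E_0$ denote its expectation.

Throughout this appendix, $0<\beta\le1$ and $\beta^22^w\ge1024w$.

> **Theorem B1**: Let $T\ge2$, and let a deterministic sequential reviser satisfy $qS\le2^{-17}\beta^4rD4^w/w$. Then the distributions of its final state under $\mathbb E_\theta P_\theta$ and under $P_0$ are within total variation distance $2T^{q+1}\beta^r$.

Garg, Kothari and Raz (2020) prove one-pass indistinguishability results of this form for other distributions. We first derive Theorems 1(i) and 2 from Theorem B1.

> **Corollary B1**: Let $r\ge2$. Consider any theory assembled from copies of the $r$ components, with no other suspect edges, whose targets compute $g_1\oplus\dots\oplus g_r$. If $qS\le2^{-18}\beta^4rD4^w/w$, then the advantage of a sequential reviser in either task is at most $r\delta$, where $\delta=2(T+1)^{q+1}\beta^{r-1}$.

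**Proof of Corollary B1**: We may fix the reviser's coins.

For classification, append a fresh exemplar to the list. The reviser ignores it until the last step, and then records whether its classifier labels it correctly. Under $P_0$ this has probability 1/2. By Theorem B1 the advantage is at most $\delta$.

For location, append an ignored exemplar and fix $\rho$. Condition on the part $\theta^\rho$ of the key which belongs to component $\rho$, and on that component's variables in all examples. Its factor in each label is now a known sign, which can be absorbed into the transitions. Apply Theorem B1 to the other $r-1$ components, and average over the conditioning. The pair (final state, $\theta^\rho$) is then within distance $\delta$ of a pair in which the state comes from $P_0$ and $\theta^\rho$ is independent of it.

Let $\pi_\rho$ be the probability under $P_0$ that the output is a suspect edge in a copy of component $\rho$. Under the true labels, the probability that the output is a flaw in such a copy is at most $\pi_\rho/(2D)+\delta$. Sum over $\rho$, using $\sum_\rho\pi_\rho\le1$. □

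**Proof of Theorem 1(i)**: Let $w$ be the largest integer with $r^2w2^w\le k$. Let $D=\lfloor n/9k\rfloor$ and $\beta=1/2$. Then $w\ge16$, so $\beta^22^w\ge1024w$. By Section 3.2 there are at most $k$ flaws and at most $9kD\le n$ edges.

Moreover $2^w\ge k/(3wr^2)$, $D\ge n/(18k)$ and $w\le\log k$. Hence

$$2^{-18}\beta^4\,\frac{rD4^w}{w}\ge\frac{nk}{162\cdot2^{22}\,r^3w^3}\ge2^{-30}\frac{nk}{(r\log k)^3},$$

and Corollary B1 applies. □

**Proof of Theorem 2**: Put $\lambda=\epsilon/10$, $D=1$, $r=\lceil\lambda w\rceil$ and $\beta=2^{-\lambda w}$, with $w$ large. Give the root one clause for each of the $2^{r-1}$ assignments of odd parity to $g_1,\dots,g_r$. Each clause uses its own copies of the components.

The theory is tree-like, has three levels of clauses, and has $n=2^{(1+\lambda+o(1))w}$ edges. Take $c=\lambda^2/8$. The hypotheses give $q=O(w^2)$, so $qS\le2^{(2-8\lambda+o(1))w}$. Corollary B1 allows $qS$ up to $2^{(2-4\lambda-o(1))w}$.

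Since $\log n\le2w$, the advantage is at most $2r\,2^{4cw^2-\lambda w(\lambda w-1)}=2^{-\Omega(w^2)}$. □

It remains to prove Theorem B1. The expansion (3) below adapts the decomposition of branching programs by Forbes and Kelley (2018). The general plan of limiting what earlier passes have learned is also used by Garg et al. (2019) and Lyu et al. (2023).

**Proof of Theorem B1**: Put

$$t=\frac{\beta^2D2^w}{64w},\qquad d=\left\lfloor\frac{\beta^22^w}{1024}\right\rfloor,\qquad K=T^d,\qquad\eta=\beta^{rd}.$$

Then $t\ge2$, $1\le d\le m$ and $qS\le rtd$. For $d$ or fewer examples, the expression in parentheses in Theorem A1 is at most $\beta/2$.

For exemplars $(x_j,y_j)$, write $\chi_j=y_jM(x_j,\theta)$ and $\chi_J=\prod_{j\in J}\chi_j$. Suppose $|J|=d$, and let $\mathcal A$ partition the values of a list of exemplars which includes those indexed by $J$. If $|\mathcal A|\le2^{qS}$, then

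$$\sum_{A\in\mathcal A}\mathbb E_\theta\,\big|\mathbb E_0[1_A\chi_J]\big|\le2^{qS/t}(\beta/2)^{rd}\le\eta. \tag{2}$$

To see this, condition on all the labels and on the examples outside $J$, and apply Theorem A1.

**Step 1: splitting the likelihood.** The density of $P_\theta$ with respect to $P_0$ is $\prod_j(1+\chi_j)$. Expand this product, and group the sets of size at least $d$ by their first $d$ elements:

$$\prod_j(1+\chi_j)=\sum_{|J|<d}\chi_J+\sum_{|J|=d}\chi_J\prod_{j>\max J}(1+\chi_j). \tag{3}$$

The *record* of a run of $c$ cycles is the sequence $\mathbf v=(v_1,\dots,v_c)$ of states at the ends of the cycles. Multiply (3) by the indicator of $\mathbf v$ and take $\mathbb E_0$. The two sums give

$$P_\theta(\mathbf v)=\mathrm{Low}_\theta(\mathbf v)+\mathrm{High}_\theta(\mathbf v).$$

For $1\le c\le q$, let $H_c$ be the maximum of $\mathbb E_\theta\sum_{\mathbf v}|\mathrm{High}_\theta(\mathbf v)|$ over deterministic revisers with $S$ bits, $c$ cycles and at most $T$ exemplars. Put $H_0=0$.

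There are at most $K$ sets of size less than $d$, so $\mathrm{Low}_\theta(\mathbf v)\le KP_0(\mathbf v)$. Every such reviser therefore satisfies

$$\mathbb E_\theta\sum_{\mathbf v}\big(P_\theta(\mathbf v)-KP_0(\mathbf v)\big)_+\le H_c. \tag{4}$$

With no cycles or no exemplars the left side is zero, so (4) holds in those cases too.

**Step 2: adding a cycle.** We claim that

$$H_c\le K(K\eta+H_{c-1}). \tag{5}$$

Fix a reviser with $c$ cycles and a set $J$ of size $d$. Cut the list after position $\max J$, into a prefix $a$ and a suffix $b$. Let $u_i$ be the state at the cut in cycle $i$. Then $u_i$ is determined by $v_{i-1}$ and $a$, where $v_0$ is the initial state. Similarly, $v_i$ is determined by $u_i$ and $b$.

It follows that each history $\tau=(u_1,v_1,\dots,u_{c-1},v_{c-1})$ occurs on a product set $A_\tau\times B_\tau$. Here $A_\tau$ consists of the prefixes which take $v_{i-1}$ to $u_i$ for all $i<c$, and $B_\tau$ consists of the suffixes which take $u_i$ to $v_i$ for all $i<c$. Let $A_{\tau,u}$ consist of the prefixes in $A_\tau$ which take $v_{c-1}$ to $u$.

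In the summand of (3) belonging to $J$, the factor $\chi_J$ involves only the prefix, and the remaining factor is the density of the suffix under $P_\theta$. For fixed $\tau$ and $u$, the values of $v_c$ partition $B_\tau$. Hence $J$ contributes at most

$$\mathbb E_\theta\sum_{\tau,u}\big|\mathbb E_0[1_{A_{\tau,u}}\chi_J]\big|\;P_\theta(B_\tau) \tag{6}$$

to $\mathbb E_\theta\sum_{\mathbf v}|\mathrm{High}_\theta(\mathbf v)|$. We split (6) by means of

$$P_\theta(B_\tau)\le KP_0(B_\tau)+e_\theta(\tau),\qquad e_\theta(\tau)=\big(P_\theta(B_\tau)-KP_0(B_\tau)\big)_+ .$$

The first part equals

$$K\;\mathbb E_{b\sim P_0}\sum_{\tau:\,b\in B_\tau}\ \sum_u\mathbb E_\theta\big|\mathbb E_0[1_{A_{\tau,u}}\chi_J]\big|.$$

For fixed $b$, the sets $A_{\tau,u}$ in this sum partition the prefixes according to $(u_1,\dots,u_c)$. This partition has at most $2^{qS}$ parts and does not depend on the key. By (2), the first part is at most $K\eta$.

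Since $|\chi_J|=1$, the second part is at most

$$\mathbb E_\theta\sum_\tau P_0(A_\tau)\,e_\theta(\tau)=\mathbb E_{a\sim P_0}\,\mathbb E_\theta\sum_{\tau:\,a\in A_\tau}e_\theta(\tau).$$

Fix $a$ and absorb its effect into the transitions. The first $c-1$ cycles then form a reviser which reads only the suffix. The histories with $a\in A_\tau$ correspond one-to-one to its records, and $B_\tau$ is the event that the corresponding record occurs. By (4), the second part is at most $H_{c-1}$.

There are at most $K$ sets $J$, which proves (5). As $K\ge2$,

$$H_q\le\eta\,(K^2+\dots+K^{q+1})\le2\xi^d,\qquad\text{where }\xi=T^{q+1}\beta^r.$$

**Step 3: the small sets.** The empty set contributes $P_0(\mathbf v)$ to $\mathrm{Low}_\theta(\mathbf v)$. For $0<|J|<d$, partition the examples indexed by $J$ according to whether $\mathbb E_\theta\prod_{j\in J}M(x_j,\theta)$ is positive. Theorem A1 gives

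$$\mathbb E_0|\mathbb E_\theta\chi_J|\le2^{1/t}(\beta/2)^{r|J|}\le\beta^{r|J|}.$$

The total variation distance between the two distributions of the record is therefore at most

$$\frac12\Big(\sum_{j=1}^{d-1}(T\beta^r)^j+2\xi^d\Big)\le\sum_{j=1}^d\xi^j .$$

If $\xi\le1/2$, this is at most $2\xi$. If $\xi>1/2$, the theorem is trivial. Since the record includes the final state, the proof is complete. □

## Appendix C: Convergence of the Conditional Probabilities

Here we prove Theorem 1(ii). The key is fixed throughout. The prior allows any set of suspect edges to be deleted, with different sets in different copies, so all these subgraphs must be ruled out.

> **Theorem C1**: Any theory obtained from $\Gamma(r,w,D)$ by deleting suspect edges, other than the target, disagrees with the target with probability at least $\nu/(9r^4)$.

**Proof of Theorem 1(ii)**: With the parameters chosen in Appendix B, $9r^4/\nu\le r^2k$ and $R\le k\log n$. By Theorem C1, the expected prior mass of the incorrect subgraphs which fit all $T$ exemplars is at most

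$$2^{-T/(r^2k)}\le2^{-2k\log n}\le10^{-4}\,2^{-R}.$$

By Markov's inequality, this mass is at most $.01\cdot2^{-R}$ with probability at least $.99$. The target has prior mass $2^{-R}$, so its conditional probability is then at least $.99$. □

**Proof of Theorem C1**: Consider a subtheory for a range of $2^s$ components. Let $a$ be the value of its top proposition in the target, and let $X$ be its value after an arbitrary deletion of suspect edges. Put $\kappa_s=\nu/9^{s+1}$. We prove by induction that

(a) $\Pr[X=a]\ge\kappa_s$, and

(b) $\Pr[X\ne a]\ge\kappa_s$, unless the deletions in the subtheory are those of the target.

The theorem follows from (b), since $9^{\log r}\le r^4$. By (1), each value of $a$ has probability at least $(1-\nu)/2\ge1/3$.

**Case 1**: $s=0$. Let $G_i'$ be the value of term $i$ after the deletions. The events $U=\{a=0\}$ and $U'=\{X=0\}$ are product sets, with one factor for each term.

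For (b), choose a term $i$ in which the deletions differ from those of the target. We claim that $\Pr[G_i\ne G_i']\ge\nu/2$. There are three possibilities.

- Some block of the term has no deletion. Then $G_i'=0$.
- Every block has a deletion, and some block has two or more. Then $\Pr[G_i'=1]\ge3\nu/2$.
- Every block has exactly one deletion. Then some chosen literal is wrong, and given $G_i=1$ it is false with probability at least 1/2.

This proves the claim. If $G_i\ne G_i'$ and all other terms are false in both theories, then $X\ne a$. By independence,

$$\Pr[X\ne a]\ge\frac\nu2\Pr[U\cap U']\ge\frac\nu2\left(\frac13-\Pr[X\ne a]\right),$$

so $\Pr[X\ne a]\ge\nu/9$.

For (a), draw $x$ conditioned on $G_1$ being the only true term of the target. Independently draw $x'$ conditioned on $G_2$ being the only one. Each condition has probability at least $\nu/3$. Form $x''$ from $x$ by taking the variables of the first term from $x'$. Then $x''$ is uniform on $U$.

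If $x$ and $x'$ lie in $U'$, so does $x''$. Hence $X=a$ at one of the three points at least. This gives $1\le(6/\nu+3)\Pr[X=a]$, and (a) follows.

**Case 2**: $s>0$. Now $a=a_1\oplus a_2$ and $X=(A\wedge\neg B)\vee(\neg A'\wedge B')$. Write $\kappa=\kappa_{s-1}$.

Draw assignments $y_0,y_1$ to the variables of the first half, conditioned on $a_1(y_i)=i$. Draw $y_0',y_1'$ in the same way for the second half, with all four independent. Call the first half *straight* if $A(y_i)=A'(y_i)=i$ for both $i$, and *reversed* if $A(y_i)=A'(y_i)=1-i$ for both $i$. Define the same notions for the second half using $B$ and $B'$.

By (a), each half is reversed with probability at most $1-\kappa$. By (b), a half whose deletions are incorrect is straight with probability at most $1-\kappa$.

Suppose that $X=a$ at all four points $(y_i,y_j')$, or that $X\ne a$ at all four. Then $X$ is true on exactly one diagonal of this $2\times2$ array. Each clause is true on a product set, so the two clauses are true at exactly one point each, and these points are opposite. Reading off the values of $A,A',B,B'$ gives the following.

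- If $X=a$ at all four points, then both halves are straight or both are reversed.
- If $X\ne a$ at all four points, then one half is straight and the other is reversed.

If some half has incorrect deletions, the first outcome has probability at most $1-\kappa$, as we see by conditioning on the other half.

The second outcome has probability at most $\pi_1(1-\pi_2)+\pi_2(1-\pi_1)$, where $\pi_1,\pi_2\in[0,1-\kappa]$ are the probabilities of being reversed. This expression is affine in each argument and is at most $1-\kappa$ at the four corners. So it is at most $1-\kappa$ throughout.

The four points are uniform on four disjoint events, each of probability at least 1/9. Therefore $9\Pr[X=a]\ge\kappa$ always, and $9\Pr[X\ne a]\ge\kappa$ when the deletions are incorrect. □

## Appendix D: Notation

| Symbol | Meaning |
|---|---|
| $n$, $k$ | Bounds on the numbers of edges and flaws. |
| $S$, $q$, $T$ | Numbers of bits, cycles and exemplars. |
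| $r$ | Number of components. |
| $m$, $w$, $D$ | Terms per component, blocks per term and variables per block. |
| $\nu$ | The probability $2^{-w}$ that a term is true. |
| $\theta$ | The key, which chooses one literal per block. |
| $M(x,\theta)$ | The label of $x$, as a sign. |
| $R$ | The radicality of a target. |
| $P_\theta$, $P_0$ | Exemplars with true labels and with random labels. |
| $\chi_J$ | The product of $y_jM(x_j,\theta)$ over $j\in J$. |
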